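# Equipartition of Cumulative Sample Loss: How High Can a Correct Label Score?

Claude

*Autonomous unpublished manuscript*

## Abstract

Cumulative Sample Loss (CSL) is a cheap proxy for memorization and a strong detector of mislabeled data. Using it as a detector raises a basic question: how large can the CSL of a *correctly labeled* sample be? We answer this for square-loss training on fixed features, with arbitrary unit-norm inputs and an isotropic random teacher. Under SGD with replacement, the expected CSL of every sample is at most one natural unit, however long training runs. For linearly independent inputs it is exactly one, so an isolated sample and one of a thousand near-duplicates score the same. Under random reshuffling with step size $\eta$, expected CSL equals the sample's self-influence at twice the training time, up to an error $O(\eta)$ that is uniform over datasets and horizons. The ceiling fails under a fixed data order, where the worst case among $m$ samples is $(\eta/2+o(1))m$. Finally, under gradient flow, CSL responds most strongly to a wrong label among all time-weighted losses that obey the same ceiling.

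## 1 Introduction

Modern models fit rare and mislabeled examples along with typical ones, and an audit of a dataset has to tell these apart. The memorization score of Feldman (2020) measures how much a prediction on a sample depends on that sample, but estimating it takes many training runs (Feldman & Zhang, 2020). *Memorization and the Orders of Loss* (Anonymous, n.d.) proposes summing a sample's loss over one run, which gives CSL, or its squared input gradient, which gives the Cumulative Sample Gradient (CSG). In that paper's experiments, CSL grows roughly linearly with memorization. It also finds wrong labels more reliably than a method based on held-out predictions.

The second finding needs an explanation. Rare samples are memorized too, and a slowly learned sample accumulates loss for a long time. What keeps correctly labeled samples from scoring as high as mislabeled ones?

We study this question for kernel and linear-probe training. In the units defined below, a classical identity says that the expected CSL values of $m$ clean samples add up to the rank of the data. This leaves room for one sample to score as much as $m$. The true answer depends on the data order.

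| Data order | Worst-case expected CSL of a clean sample |
|---|---|
| With replacement | exactly $1$ |
| Reshuffled every epoch | between $1$ and $1+54\eta$ |
| Fixed | $\eta m/2+O(1+\sqrt{\eta m})$ |

Our contributions are:

- We give an exact formula for expected CSL under sampling with replacement, which implies equipartition among independent inputs.
- We identify expected CSL with self-influence under reshuffling, up to $O(\eta)$, with no dependence on dataset size, dimension or conditioning.
- We derive exponential tails for CSL, and bounds on CSG and learning time.
- We determine the worst case under a fixed order, including its leading constant.
- We prove that uniform accumulation is the optimal time weighting under gradient flow.

## 2 Notation and Background

**Notation.** The feature vectors $x_1,\dots,x_m$ have unit norm and form the rows of $X$. Write $H=X^\top X$ and $K=XX^\top$. Training does not change directions orthogonal to the inputs, so we work in their span $\mathbb R^n$, where $H\succ0$. Standard basis vectors are $e_j$, and matrix norms are spectral unless marked.

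**SGD.** The loss is $\ell_i(w)=(\langle w,x_i\rangle-y_i)^2$. For a step size $0<\eta\le1$,
$$w_{t+1}=w_t-\eta(\langle w_t,x_{i_t}\rangle-y_{i_t})x_{i_t}.$$
The indices are independent and uniform (*with replacement*), follow a fresh uniform permutation in each epoch (*reshuffling*), or repeat $1,\dots,m$ (*fixed order*). Set $q=1-\eta/2$ and $\kappa=2\eta q$, so that $\eta\le\kappa\le1$.

**Clean Labels.** Labels are clean if $y_i=\langle w^*,x_i\rangle$, where the initial error $v_0=w_0-w^*$ has mean zero and identity covariance and is independent of the order. A step on sample $j$ maps the error $v$ to $v^+=(I-\eta x_jx_j^\top)v$, and
$$\|v\|^2-\|v^+\|^2=\kappa\langle x_j,v\rangle^2.\tag{1}$$

**Cumulative Sample Loss.** We sum the losses that training already computes. Over $T$ epochs,
$$\mathrm{CSL}_i(T)=\kappa\sum_{t<mT:\ i_t=i}\ell_i(w_t),\qquad c_i(T)=\mathbb E\,\mathrm{CSL}_i(T).$$
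Omitting $T$ means $T=\infty$. With replacement, $c_i(T)$ is also $\kappa/m$ times the expected sum over all iterations, which is the definition in Anonymous (n.d.). By (1), for any given order,
$$\mathrm{CSL}_i=v_0^\top Q_iv_0\quad\text{for a matrix }0\preceq Q_i\preceq I.\tag{2}$$

**Self-Influence.** Under the gradient flow $\dot w=-X^\top(Xw-y)$, define
$$s_i(t)=\frac{\partial\langle w(t),x_i\rangle}{\partial y_i}=(I-e^{-tK})_{ii}=x_i^\top H^{-1}(I-e^{-tH})x_i.$$
It increases to the leverage score $h_i=x_i^\top H^{-1}x_i\le1$. Self-influence is a regression counterpart of label memorization. At convergence, $h_i$ is the fraction of the leave-one-out residual that training on sample $i$ removes.

## 3 Related Work

Statistics accumulated over training are used to find label errors (Pleiss et al., 2020; Alwis et al., 2026), atypical samples (Jiang et al., 2021) and privacy risks (Pollock et al., 2024). Anonymous (n.d.) and Ravikumar et al. (2025; 2026) give inequalities relating CSL and CSG to memorization and learning time. Dorseuil et al. (2026) relate membership risk to leverage. To our knowledge, none of these works computes the CSL of a clean sample or bounds it independently of the data and the horizon.

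Identity (1) underlies classical bounds on the *total* loss of SGD (Cesa-Bianchi et al., 1996). The effect of data order on the total error has been studied extensively (Oswald & Zhou, 2015; Sun & Ye, 2016; Evron et al., 2025; Liu, 2026; Yu & Diakonikolas, 2026). Our question is how the total is divided among samples. It does not reduce to a convergence rate, since all three orders produce the same total.

We borrow two techniques. Second-moment recursions are standard for least-squares SGD (Défossez & Bach, 2015). Controlling a random permutation through the stability of SGD follows Nagaraj et al. (2019) and Sherman et al. (2021), and is also used by Evron et al. (2025) and Liu (2026).

## 4 Learning Dynamics of Clean Samples

### 4.1 Why a Ceiling Might Exist

Under gradient flow, the analogue of CSL is $2\int\ell_i\,dt$. Since $v(t)=e^{-tH}v_0$,
$$\mathbb E\Big[2\int_0^t\ell_i(w(u))\,du\Big]=2\int_0^tx_i^\top e^{-2uH}x_i\,du=s_i(2t)\le1.\tag{3}$$
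An eigendirection with eigenvalue $\lambda$ starts with expected loss $\lambda$ and takes time of order $1/\lambda$ to learn. The two factors cancel.

This calculation does not transfer directly to SGD. We allow $\eta\|H\|$ to be as large as $\eta m$, so an epoch need not resemble a small gradient step. Moreover, errors can accumulate over arbitrarily many epochs.

### 4.2 Theoretical Analysis

#### 4.2.1 Random Orders

**Theorem 4.1 (Equipartition).** *With clean labels and sampling with replacement, the vector $c=(c_i)$ satisfies*
$$c=q\sum_{k\ge0}(1-q)^k\Pi^kh,\qquad \Pi_{ij}=2\int_0^\infty(x_i^\top e^{-tH}x_j)^2dt,$$
*and $\Pi$ is doubly stochastic. Hence $c_i\le1$ and $|c_i-h_i|\le\eta/2$. If the inputs are linearly independent, then $c_i=1$ for every $i$.*

**Sketch of Proof.** Summing the second-moment recursion gives a Lyapunov equation. Its noise term involves only the unknowns $c_j$, so the system closes. See Appendix A.

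**Interpreting Theory.** Expected CSL is the average leverage at the endpoint of a short random walk on the dataset. SGD noise moves loss between samples, but only by averaging.

**Theorem 4.2 (CSL is self-influence at twice the time).** *With clean labels and reshuffling, for every dataset, sample $i$ and number of epochs $T$,*
$$|c_i(T)-s_i(2\eta T)|\le54\eta.$$
*In particular, $c_i\le1+54\eta$.*

**Sketch of Proof.** Skipping one sample perturbs an epoch by at most that sample's update. Both the bias and the variance of an epoch can therefore be charged to the decrease in (1), which telescopes over training. See Appendix B.

**Interpreting Theory.** Since $T$ epochs correspond to flow time $\eta T$, this extends (3) to SGD. In this model, the linear trend between CSL and memorization has slope one and an error of order $\eta$. We have not optimized the constant.

For the next result, suppose $x_i=\phi(z_i)$ for a feature map with Jacobian $J_i$ at $z_i$. Define $\mathrm{CSG}_i$ like $\mathrm{CSL}_i$, with $\|\nabla_{z_i}\ell_i\|^2$ in place of $\ell_i$. Following the sample learning condition of Anonymous (n.d.), let the learning time $L_i$ be the first visit to sample $i$ at which the running average of these squared gradients is at most $\tau$.

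**Theorem 4.3 (Tails, CSG and learning time).** *Let the labels be clean and $v_0$ Gaussian. Under either random order,*
$$\Pr[\mathrm{CSL}_i>u]\le2\exp\Big(-\frac{u}{4(1+c_i)}\Big).$$
*If also $w_0=0$, then*
$$\mathbb E\,\mathrm{CSG}_i\le48\|J_i\|_F^2\,c_i,\qquad \mathbb EL_i\le1+\frac{48\|J_i\|_F^2\,c_i}{\kappa\tau}.$$

**Sketch of Proof.** Given the order so far, the error covariance is at most $I$. The expected remaining CSL is therefore always at most $c_i$, which yields exponential moments. See Appendix C.

**Interpreting Theory.** With high probability, no sample of a clean dataset ever exceeds $O(\log m)$. This order is attained by orthonormal inputs, whose scores are independent $\chi_1^2$ variables.

#### 4.2.2 Fixed Order

**Theorem 4.4 (One sample can take an $\eta/2$ share).** *With clean labels and a fixed order, let $C(m,\eta)$ be the supremum of $\max_ic_i$ over datasets of $m$ unit vectors. Then*
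$$\frac{\eta m}2-2\sqrt{\eta m}\ \le\ C(m,\eta)\ \le\ \Big(1+\sqrt{\eta m/2}\Big)^2.$$
*For linearly independent inputs, moreover, $\sum_i(\sqrt{c_i}-\sqrt q)^2\le\eta m/2$.*

**Sketch of Proof.** For independent inputs, $\sum_ic_i=m$, and a determinant inequality gives $\prod_ic_i\ge q^m$. These imply the upper bounds. For the lower bound, we construct near-duplicates with almost $m$ modes on separate time scales. Each mode deposits nearly $\eta/2$ of its loss on the first sample. See Appendix D.

**Interpreting Theory.** For small $\eta$, a fixed order preserves approximate equipartition for most samples. However, almost all of the permitted discrepancy can land on one sample. For Gaussian $v_0$ this is the typical outcome, since (2) gives $\operatorname{Var}(\mathrm{CSL}_i)\le2c_i$.

#### 4.2.3 Wrong Labels

For a nonnegative measure $\omega$ on $[0,\infty)$, consider the score $\int\ell_i(w(t))\,\omega(dt)$ under gradient flow. Single checkpoints and training windows are special cases. Call $\omega$ *admissible* if the expected score is at most one for every sample of every clean dataset, with inputs of any norm. By (3), the CSL weighting $2\,dt$ is admissible.

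**Theorem 4.5 (Uniform accumulation is optimal).** *Shift one label $y_i$ of a clean dataset by $\delta\neq0$. Under gradient flow, its expected CSL increases by*
$$\Delta_i=2\delta^2\int_0^\infty(1-s_i(t))^2dt.$$
*Every admissible score increases in expectation by at most $\Delta_i$, and only $\omega=2\,dt$ attains $\Delta_i$ on all datasets. If $\|x_i-x_j\|\le\alpha$ for some $j\ne i$, then $\Delta_i\ge\delta^2/(15\alpha^2)$.*

**Sketch of Proof.** Admissibility bounds the Laplace transform of $\omega$, and the excess loss is a positive mixture of exponentials. See Appendix E.

**Interpreting Theory.** One weighting is best for all datasets and samples at once. No choice of checkpoint gives a larger expected signal at the same ceiling.

**Remark on Assumptions.** The results concern square loss, fixed features and SGD without momentum. We prove nothing for cross-entropy or feature learning. Unit norms hold for Gaussian and Laplace kernels and for normalized embeddings. The teacher assumption holds under the usual Gaussian-process prior, and by (2) all upper bounds on $c_i$ persist when $\mathbb Ev_0v_0^\top\preceq I$. Some such assumption is needed: with orthonormal inputs, $v_0=\sqrt m\,x_1$ puts all the loss on one sample.

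**Key Theory Takeaways.** (1) Under a random order, clean CSL measures self-influence and saturates with it. (2) The CSL of a wrong label has no such ceiling. (3) A fixed order can make a correct label look wrong.

## 5 Worked Examples

We report exact calculations in place of experiments.

### 5.1 Mislabeled and Duplicate Detection

**Setup.** Sample $a$ is clean and orthogonal to all other inputs. Sample $b$ lies at distance $\alpha=0.01$ from a clean sample, and its label is shifted by $\delta=1/2$. All remaining labels are clean. We run gradient flow to convergence.

**Results.** Sample $a$ has expected leave-one-out loss $1$ and expected CSL $1$. A model trained without $b$ fits its neighbor exactly, so $b$ has expected leave-one-out loss at most $\delta^2+\alpha^2<0.26$. By Theorem 4.5, its expected CSL exceeds $166$.

**Takeaways.** In expectation, held-out loss ranks the rare sample above the mislabeled one, while CSL ranks them correctly. This is one mechanism by which CSL can outperform held-out predictions.

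### 5.2 Data Stored in Sequence

**Setup.** Model consecutive video frames by $x_1=e_1$ and $x_j=\rho x_{j-1}+\epsilon e_j$, where $m>5$, $\epsilon^2=2/\sqrt{m-1}$ and $\rho=\sqrt{1-\epsilon^2}$. Labels are clean and $\eta=1$.

**Results.** With replacement, every frame has $c_i=1$. In the stored order, $c_1(T)\ge T/2$ for all $T\le\sqrt{m-1}/4$ (Appendix F). For $m=50{,}000$, the first frame has expected CSL above $27$ after $55$ epochs.

**Takeaways.** The extremal datasets of Theorem 4.4 need very long training. The ceiling already fails on simple data within an ordinary number of epochs.

## 6 Conclusion

For square-loss training on fixed features, a random order keeps the expected CSL of every clean sample below a universal constant. Under a fixed order, the worst case is asymptotically $\eta m/2$. We leave open whether a ceiling holds on average over a single random shuffle reused in every epoch, and what replaces it when features are learned.

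# Appendix

## A Sampling with Replacement

**Proof of Theorem 4.1**

**Assumptions:** clean labels and independent uniform indices.

The matrices $\Sigma_t=\mathbb Ev_tv_t^\top$ satisfy
$$\Sigma_{t+1}=\Sigma_t-\frac\eta m(H\Sigma_t+\Sigma_tH)+\frac{\eta^2}m\sum_j(x_j^\top\Sigma_tx_j)x_jx_j^\top.$$
By (1) and $H\succ0$, their traces decay geometrically. Put $S=m^{-1}\sum_t\Sigma_t$, so that $c_j=\kappa x_j^\top Sx_j$. Summing the recursion gives
$$\eta(HS+SH)=I+\frac{\eta^2}\kappa\sum_jc_jx_jx_j^\top.$$
The unique solution of $HS+SH=V$ is $\int_0^\infty e^{-tH}Ve^{-tH}dt$. Evaluating it at $x_i$ yields $c=qh+(1-q)\Pi c$.

The matrix $\Pi$ is symmetric and entrywise nonnegative, and
$$\sum_j\Pi_{ij}=2\int_0^\infty x_i^\top He^{-2tH}x_i\,dt=1.$$
The Neumann series now gives the formula. It writes $c_i$ as a convex combination of the numbers $h_j\in[0,1]$, with weight at least $q$ on $h_i$. For independent inputs, every $h_j$ equals one. ∎

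## B Random Reshuffling

**Proof of Theorem 4.2**

**Assumptions:** clean labels and independent uniform permutations.

### B.1 One epoch

Generate the permutation from independent uniform times $U_1,\dots,U_m\in[0,1]$. Fix a starting vector $v$. Let $v(s)$ be the result of the steps with $U_j\le s$, and let $v^{-j}(s)$ be the same process with step $j$ skipped. The residual at step $j$ is $r_j=\langle x_j,v^{-j}(U_j)\rangle$.

Write $v(1)=Av$, $\bar A=\mathbb EA$ and $D=I-\mathbb EA^\top A$. Reversing the permutation transposes $A$. Hence $A$ and $A^\top$ have the same law, and $\bar A$ is symmetric. By (1), $v^\top Dv=\kappa\mathbb E\|r\|^2$. This vanishes only if $Xv=0$, so $D\succ0$. Since each step is a contraction and $\eta\le\kappa$,
$$\|v(s)-v^{-j}(s)\|\le\eta|r_j|,\qquad\eta^2\mathbb E\|r\|^2\le\eta\,v^\top Dv.\tag{4}$$

Put $\beta_j(s)=\mathbb E\langle x_j,v^{-j}(s)-v(s)\rangle$. The process $v^{-j}$ is independent of $U_j$. Thus, for bounded $\varphi$,
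$$\mathbb E\sum_j\varphi(U_j)r_jx_j=\int_0^1\varphi(s)\big(H\,\mathbb Ev(s)+X^\top\beta(s)\big)ds,\qquad\|\beta(s)\|^2\le\eta\,v^\top Dv.\tag{5}$$
Neither (4) nor (5) uses the invertibility of $H$.

### B.2 Bias and variance of an epoch

Set $F=e^{-\eta H}$, $G=I-F^2$ and $\bar G=I-\bar A^2$. Jensen's inequality gives $D\preceq\bar G$.

Applying (5) to indicator functions shows that $\frac{d}{ds}\mathbb Ev=-\eta H\,\mathbb Ev-\eta X^\top\beta$. Therefore
$$(\bar A-F)v=-\eta\int_0^1e^{-\eta(1-s)H}X^\top\beta(s)\,ds.$$
For any $u$ we have $\int_0^1\|Xe^{-\eta sH}u\|^2ds=u^\top Gu/(2\eta)$. By Cauchy–Schwarz,
$$|u^\top(\bar A-F)v|\le\frac\eta{\sqrt2}\|G^{1/2}u\|\,\|\bar G^{1/2}v\|.$$
Now $\bar A^2-F^2=(\bar A-F)\bar A+F(\bar A-F)$. The contractions $F$ and $\bar A$ commute with $G$ and $\bar G$ respectively, so
$$G-\bar G=\bar A^2-F^2=G^{1/2}W\bar G^{1/2},\qquad\|W\|\le\sqrt2\,\eta.\tag{6}$$
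The ratio $z=\|G^{1/2}v\|/\|\bar G^{1/2}v\|$ thus satisfies $z^2-1\le\sqrt2z$, which forces $z<2$. Together with the scalar inequalities $1/a\le1/(1-e^{-a})\le1+1/a$, this gives
$$\bar G^{-1}\preceq4G^{-1},\qquad H^{-1}\preceq2\eta G^{-1}\preceq H^{-1}+2\eta I.\tag{7}$$

Define the order-preserving maps
$$\mathcal N(V)=\mathbb E(A-\bar A)^\top V(A-\bar A),\qquad\mathcal T(V)=\mathbb EA^\top VA=\bar AV\bar A+\mathcal N(V).$$
The Efron–Stein inequality states that $\operatorname{Var}f\le\sum_j\mathbb E(f-f_j)^2$ when $f$ is a function of independent variables and $f_j$ does not depend on the $j$th one. Applied to the coordinates of $v(1)$ and combined with (4), it gives $\mathcal N(I)\preceq\eta D$.

Next, $Av-v=-\eta X^\top r$, and $XH^{-1}X^\top$ is an orthogonal projection. Hence
$$v^\top\mathcal N(H^{-1})v\le\mathbb E\|H^{-1/2}(Av-v)\|^2\le\eta\,v^\top Dv.$$
By (7), these two bounds imply
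$$\mathcal N(\bar G^{-1})\preceq4(\eta+\tfrac12)D\preceq6D.\tag{8}$$

### B.3 Summing over epochs

The error covariance after $k$ epochs is $\mathcal T^k(I)$. We compare
$$S=\sum_{k<T}\mathcal T^k(I),\qquad\bar S=\sum_{k<T}\bar A^{2k},\qquad S^0=\sum_{k<T}F^{2k}.$$
Telescoping gives $S-\bar S=\sum_{a+b\le T-2}\mathcal T^a\mathcal N(\bar A^{2b})$, with $a,b\ge0$. Since $\sum_{b\ge0}\bar A^{2b}=\bar G^{-1}$ and $D=I-\mathcal T(I)$, (8) yields
$$0\preceq S-\bar S\preceq6\sum_{a\ge0}\mathcal T^a(D)\preceq6I.\tag{9}$$

Put $P_a=GF^{2a}$ and $\bar P_b=\bar G\bar A^{2b}$. Telescoping with (6) gives
$$G^{1/2}(\bar S-S^0)\bar G^{1/2}=\sum_{a+b\le T-2}P_aW\bar P_b.$$
Partial sums of the $P_a$ are contractions, and $\|P_a\|\le1/(a+1)$. The same holds for the $\bar P_b$.

The sum is empty if $T=1$. Otherwise, let $l=\lfloor(T-2)/2\rfloor$. The terms with $a,b\le l$ factor, and their sum has norm at most $\|W\|$. For each of the at most $l+1$ values $a>l$, the sum over $b$ has norm at most $\|W\|/(l+1)$. The terms with $b>l$ are bounded in the same way. The total has norm at most $3\|W\|$. By (6) and (7), for every $g$,
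$$|g^\top(\bar S-S^0)g|\le9\eta\,g^\top G^{-1}g.\tag{10}$$

Finally, let $\Psi=H^{-1}(I-e^{-2\eta TH})$. Since $S^0=G^{-1}(I-e^{-2\eta TH})$, (7) gives
$$q\Psi\preceq\kappa S^0\preceq\Psi+2\eta I.\tag{11}$$

### B.4 The recorded loss

Let $B$ be the product of the steps that precede sample $i$ in an epoch, and put $g=B^\top x_i$. Epochs are independent, so $c_i(T)=\kappa\,\mathbb Eg^\top Sg$.

Reversing those steps preserves their law. We may therefore take $g=v(U_i)$, where $v(\cdot)$ is the process of B.1 on the dataset without sample $i$, started at $x_i$. Then $g=X^\top(e_i-\eta\tilde r)$, where $\tilde r_i=0$ and $\tilde r_j=r_j\mathbf 1[U_j<U_i]$. By (1), $\eta^2\|\tilde r\|^2\le\eta$. Consequently
$$\|g\|\le1,\qquad g^\top H^{-1}g\le2,\qquad\kappa g^\top G^{-1}g\le4,\qquad(g-x_i)^\top\Psi(g-x_i)\le\eta.$$
Equations (9)–(11) now give
$$|c_i(T)-\mathbb Eg^\top\Psi g|\le(12+36+2)\eta.$$

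Apply (5) to the smaller dataset with $\varphi(s)=1-s$, setting $\beta_i=0$:
$$\mathbb E(g-x_i)=-\eta\int_0^1(1-s)\big[(H-x_ix_i^\top)\mathbb Ev(s)+X^\top\beta(s)\big]ds.$$
Each of $\|\Psi H\|$, $x_i^\top\Psi x_i$, $\|X\Psi x_i\|$, $\|\mathbb Ev(s)\|$ and $\|\beta(s)\|$ is at most one. Hence $|x_i^\top\Psi\,\mathbb E(g-x_i)|\le3\eta/2$. Expanding the square gives $|\mathbb Eg^\top\Psi g-x_i^\top\Psi x_i|\le4\eta$. Since $x_i^\top\Psi x_i=s_i(2\eta T)$, the total error is at most $54\eta$. ∎

## C Tails, CSG and Learning Time

**Proof of Theorem 4.3**

**Assumptions:** clean labels, Gaussian $v_0$ and either random order.

We use the moment argument of Khas'minskii's lemma. Write $\operatorname{tr}Q_i=\sum_kZ_k$, where $Z_k\in[0,1]$ is the contribution of step $k$ (with replacement) or epoch $k$ (reshuffling). Let $\mathcal F_k$ record the order through $k$.

Given $\mathcal F_j$, the error covariance is at most $I$ and the order starts afresh. Hence $\mathbb E[\sum_{k\ge j}Z_k\mid\mathcal F_j]\le b$, where $b=1+c_i$. Repeated conditioning gives
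$$\mathbb E(\operatorname{tr}Q_i)^p\le p!\sum_{k_1\le\dots\le k_p}\mathbb E[Z_{k_1}\cdots Z_{k_p}]\le p!\,b^p,$$
so $\mathbb Ee^{\operatorname{tr}Q_i/(2b)}\le2$. For $0\le\lambda\le1/4$, (2) gives
$$\mathbb E_{v_0}e^{\lambda\mathrm{CSL}_i}=\det(I-2\lambda Q_i)^{-1/2}\le e^{2\lambda\operatorname{tr}Q_i}.$$
Taking $\lambda=1/(4b)$ and applying Markov's inequality proves the tail bound.

Now let $w_0=0$ and condition on the order. Then $v_t=\Phi v_0$ and $w_t=(\Phi-I)v_0$ for a contraction $\Phi$, so $\mathbb E\|J_i^\top w_t\|^2\le4\|J_i\|_F^2$. The input gradient is $2\langle x_i,v_t\rangle J_i^\top w_t$. Centered jointly Gaussian variables satisfy $\mathbb E\xi^2\zeta^2\le3\,\mathbb E\xi^2\,\mathbb E\zeta^2$. Therefore
$$\mathbb E\|\nabla_{z_i}\ell_i(w_t)\|^2\le48\|J_i\|_F^2\,\mathbb E\ell_i(w_t).$$
Summing over visits and averaging over the order bounds CSG. The definition of $L_i$ gives $\kappa\tau(L_i-1)\le\mathrm{CSG}_i$. ∎

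## D Fixed Order

**Proof of Theorem 4.4**

**Assumptions:** clean labels and the order $1,\dots,m$ in every epoch.

Let $N$ be the strictly lower triangular part of $K$, and put $M=I+\eta N$. An epoch started at $v$ has residuals $r_j=\langle x_j,v-\eta\sum_{l<j}r_lx_l\rangle$. Thus
$$r=M^{-1}Xv,\qquad A=I-\eta X^\top M^{-1}X.\tag{12}$$

### D.1 Upper bound

Suppose first that $K\succ0$. Let $r^{(k)}$ be the residual vector of epoch $k\ge0$, and put $\Gamma=\kappa\sum_k\mathbb Er^{(k)}r^{(k)\top}$. Then $\Gamma_{ii}=c_i$. By (1), $r^{(k)}\to0$, so the error tends to zero by (12). Hence $\operatorname{tr}\Gamma=m$.

From (12), $Mr^{(k+1)}=(M-\eta K)r^{(k)}$, and $Mr^{(0)}$ has covariance $K$. Telescoping gives
$$M\Gamma M^\top-(M-\eta K)\Gamma(M-\eta K)^\top=\kappa K.$$
With $B=M-\frac\eta2K=qI+\frac\eta2(N-N^\top)$, this reads
$$B\Gamma K+K\Gamma B^\top=2qK.$$
So $B\Gamma K=qK^{1/2}(I+\Omega)K^{1/2}$ for a skew-symmetric $\Omega$. Since $\det(I+\Omega)\ge1$ (the Ostrowski–Taussky inequality), we get $\det B\det\Gamma\ge q^m$.

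For $t\ge0$, the matrix $B+tK$ has positive definite symmetric part, and so does its inverse. Its determinant is therefore positive, and
$$\frac d{dt}\log\det(B+tK)=\operatorname{tr}\big((B+tK)^{-1}K\big)\ge0.$$
Hence $0<\det B\le\det M=1$. Hadamard's inequality now gives $\prod_ic_i\ge\det\Gamma\ge q^m$. By the AM–GM inequality, $\sum_i\sqrt{c_i}\ge m\sqrt q$, so
$$\sum_i(\sqrt{c_i}-\sqrt q)^2\le m-2qm+qm=\eta m/2.$$
In particular, $c_i\le(1+\sqrt{\eta m/2})^2$.

For singular $K$, note that $c_i(T)$ is a continuous function of $K$ when $T$ is finite. Apply the bound to $(1-\epsilon)K+\epsilon I$, let $\epsilon\to0$, and then let $T\to\infty$.

### D.2 Lower bound

The claim is trivial if $\eta m\le16$, so assume otherwise. Let $R=\lceil\sqrt{m/\eta}\rceil+1<m$ and $J=m-R$.

**Residual patterns.** Choose a probability vector $p\in\mathbb R^m$, supported on the first $R$ coordinates, with $p_2=\dots=p_R$ and $\|p\|^2=\eta/(2q)$. It exists by continuity in $p_1$, since $1/(R-1)\le\eta/(2q)\le1$. It satisfies
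$$qp_1^2\ge\frac\eta2-\frac1{R-1},\qquad1+\|p\|^2=\frac1q.\tag{13}$$
Let $M_0$ have ones on the diagonal, $\eta$ below it and zeros above it. Its symmetric part is $qI+\frac\eta2\mathbf 1\mathbf 1^\top\succ0$, so $p^\top M_0p=\eta$. For $R<a<b\le m$,
$$(e_a-p)^\top M_0(e_b-p)=-\eta+p^\top M_0p=0.\tag{14}$$
Put $u_0=M_0^{-1}\mathbf 1$ and $u_k=e_{m+1-k}-p$ for $1\le k\le J$. Let $Y$ have columns $M_0u_0,\dots,M_0u_J$. The matrix $P^0=\eta Y^\top M_0^{-1}Y$ has entries $P^0_{lk}=\eta u_k^\top M_0u_l$. By (14), and because $\mathbf 1^\top u_k=0$ for $k\ge1$, it is lower triangular. Its diagonal is positive.

**The dataset.** Let $\mathcal E=\operatorname{diag}(1,\epsilon,\dots,\epsilon^J)$ and $X=\Lambda Y\mathcal E$, where the positive diagonal matrix $\Lambda$ normalizes the rows. The first column of $Y$ is $\mathbf 1$. Hence $\Lambda$ and $M$ are smooth in $\epsilon$, with values $I$ and $M_0$ at zero. By (12), $A=I-\mathcal EP\mathcal E$, where $P=\eta Y^\top\Lambda M^{-1}\Lambda Y$ is smooth and equals $P^0$ at zero.

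**Eigenvectors.** Fix $1\le k\le J$. We seek an eigenvector $v$ of $A$ with eigenvalue $\mu=1-\epsilon^{2k}\nu$ and coordinates $v_l=\epsilon^{k-l}b_l$ for $0\le l\le J$, where $b_k=1$. The eigenvector equations become
$$(Pb)_l=\epsilon^{2(k-l)}\nu b_l\ \ (l<k),\qquad(Pb)_k=\nu,\qquad\epsilon^{2(l-k)}(Pb)_l=\nu b_l\ \ (l>k).$$
At $\epsilon=0$ they are solved by $b=e_k$ and $\nu=P^0_{kk}>0$. At this solution, the Jacobian in $(b_0,\dots,b_{k-1},\nu,b_{k+1},\dots,b_J)$ is lower triangular with nonzero diagonal.

The implicit function theorem gives a real solution for small $\epsilon$, with $b\to e_k$. For $l>k$, the equations give $b_l=O(\epsilon^{2(l-k)})$. Therefore $v\to e_k$. The residual vector of $v$ satisfies $\epsilon^{-k}r=M^{-1}\Lambda Yb\to u_k$.

**The share of sample 1.** By (1), $(1-\mu^2)\|v\|^2=\kappa\|r\|^2>0$. Summing over epochs and using (13),
$$v^\top Q_1v=\frac{\kappa r_1^2}{1-\mu^2}=\|v\|^2\frac{r_1^2}{\|r\|^2}\longrightarrow qp_1^2.$$
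Since $\|Q_1\|\le1$, also $(Q_1)_{kk}\to qp_1^2$. As $c_1=\operatorname{tr}Q_1$,
$$\liminf_{\epsilon\to0}c_1\ge(m-R)\Big(\frac\eta2-\sqrt{\frac\eta m}\Big)\ge\frac{\eta m}2-2\sqrt{\eta m}.$$
The last step uses $\eta R/2\le\frac12\sqrt{\eta m}+\eta\le\sqrt{\eta m}$. ∎

## E Wrong Labels

**Proof of Theorem 4.5**

**Assumptions:** gradient flow, and clean labels except for a shift $\delta$ in $y_i$.

The residual vector is $Xe^{-tH}v_0-\delta e^{-tK}e_i$. Since $\mathbb Ev_0=0$, the expected loss of sample $i$ increases by $\delta^2f(t)^2$, where $f(t)=(e^{-tK})_{ii}=1-s_i(t)$. This gives $\Delta_i$.

Apply admissibility to a single sample of squared norm $\lambda/2$. It gives $\int e^{-\lambda t}\omega(dt)\le2/\lambda$ for every $\lambda>0$. By the spectral theorem, $f^2$ is a nonnegative combination of exponentials $e^{-\lambda t}$ with $\lambda\ge0$. Hence $\int f^2d\omega\le2\int f^2dt$, where the right side is infinite if $\lambda=0$ occurs. Equality on all single-sample datasets forces the Laplace transform of $\omega$ to be $2/\lambda$, so $\omega=2\,dt$.

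For the last claim, put $u=(e_i-e_j)/\sqrt2$, so that $u^\top Ku\le\alpha^2/2$. Since $(1-e^{-a})^2\le a$, we have $\|u-e^{-tK}u\|\le\alpha\sqrt{t/2}$. Thus
$$\sqrt{f(2t)}=\|e^{-tK}e_i\|\ge\langle e_i,e^{-tK}u\rangle\ge\frac{1-\alpha\sqrt t}{\sqrt2}.$$
It follows that
$$\Delta_i=4\delta^2\int_0^\infty f(2t)^2dt\ge\delta^2\int_0^{1/\alpha^2}(1-\alpha\sqrt t)^4dt=\frac{\delta^2}{15\alpha^2}.\qquad∎$$

## F The Sequence Example

After step $j-1$, the error is orthogonal to $x_{j-1}$, and its $j$th coordinate has not yet changed in that epoch. An epoch started at $v$ therefore has $r_1=v_1$ and $r_j=\epsilon v_j$ for $j\ge2$.

Identify $e_{j+2}$ with $z^j$, and work with power series modulo $z^{m-1}$. From $Av=v-\sum_jr_jx_j$ we obtain $A^\top e_1=-\rho f$. On the span of $e_2,\dots,e_m$, the matrix $A^\top$ acts as multiplication by $\rho\theta$. Here
$$f(z)=\frac\epsilon{1-\rho z},\qquad\theta(z)=\frac{\rho-z}{1-\rho z}.$$
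For $k\ge1$, write $f\theta^{k-1}=\sum_ja_jz^j$. The expected loss of sample 1 in epoch $k$, counting from zero, is
$$\|(A^\top)^ke_1\|^2=\rho^{2k}\sum_{j<m-1}a_j^2.$$

On the unit circle, $|\theta|=1$ and $z\theta'/\theta=\epsilon^2/|1-\rho z|^2\le4/\epsilon^2$. Parseval's identity gives $\sum_ja_j^2=1$. Applied to the inner product of $f\theta^{k-1}$ with $z(f\theta^{k-1})'$, it gives
$$\sum_jja_j^2\le\frac{\rho^2}{\epsilon^2}+\frac{4(k-1)}{\epsilon^2}\le\frac{4k}{\epsilon^2}.$$
By Markov's inequality and $\rho^{2k}\ge1-k\epsilon^2$, the expected loss is at least
$$1-k\epsilon^2-\frac{4k}{\epsilon^2(m-1)}=1-\frac{4k}{\sqrt{m-1}}.$$
This also holds for $k=0$. Since $\kappa=1$, summing over $k<T\le\sqrt{m-1}/4$ gives $c_1(T)\ge T/2$. ∎
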